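# A short primal proof of the barycentric bounds for convex multistage stochastic programs with serially independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multistage stochastic programs with expected value constraints and random technology matrices. The decision and data spaces are compact, the data are serially independent, and the cost is concave in its random parameters. Kuhn, Parpas, and Rustem showed that two barycentric scenario trees bracket the optimal value of such a program, and that the upper tree yields a feasible policy whose cost lies between the bounds. We give a short, self-contained proof of this theorem. Both bounds and the feasibility statement follow from one lemma on averaging policies, whose hypotheses are read off from a product formula. The proof uses neither a Lagrangian reformulation nor dynamic programming, and it allows path-dependent partitions.

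**Key words.** stochastic programming, bounds, barycentric scenario trees, expected value constraints, causal couplings

## 1 Introduction

A multistage stochastic program with continuously distributed data is usually solved on a finite scenario tree. One then needs to know how far the computed value is from the true one, and what to do in scenarios that the tree does not contain. The main theorem of Kuhn, Parpas, and Rustem [6, Theorem 5.5] answers both questions under the convexity, compactness, and independence conditions (C1)–(C4) below. Two tree problems $\mathcal P^l$ and $\mathcal P^u$ bound the original problem $\mathcal P$ from below and above. Moreover, the conditional expectation of a solution of $\mathcal P^u$, given the true data, is feasible in $\mathcal P$ and costs at most $\inf\mathcal P^u$.

In this article we prove that theorem from the definition of the trees. The key observation is that the true data remain serially independent after conditioning on a whole path of the tree. As a result, the true process stands in the same relation to the lower tree as the upper tree does to the true process. For any two processes in this relation, conditional expectation carries feasible policies of the first to feasible policies of the second without raising the cost. Using this fact twice proves the theorem.

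Bounds from means and extreme points go back to the Jensen and Edmundson–Madansky inequalities, see [8]. Barycentric trees are due to Frauendorfer [2, 3], whose analysis rests on a saddle property of the value functions. Kuhn [4] placed the trees and the true data on one probability space. Expected value constraints and the recovery of feasible policies are treated in [5, 7]. The proof in [6] combines ideas of [4, 5] with the min-max formulation of Wright [13]. Maggioni and Pflug [9] derive related bounds from stochastic dominance, and [10] is a recent survey.

Averaging a policy along a coupling that respects both flows of information is a known device. Pflug and Pichler [11] use it to prove stability in the nested distance, and such couplings are now called bicausal [1]. We combine this device with the Jensen estimates of [6]. Our contribution is the symmetric formulation that makes the two bounds a single statement, and the short proof that results.

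Section 2 describes the problem class. Section 3 constructs the trees and contains the entire proof. Section 4 compares the proof with that of [6] and explains our correction of a misprinted denominator in the construction given there.

## 2 Multistage stochastic programs

We write random objects in boldface. Relations between them, including measurability, are understood up to null sets. There are $H$ stages, and a superscript $h$ denotes the history up to stage $h$.

Let $\Theta_h$ and $\Xi_h$ be compact convex subsets of Euclidean spaces. Put $Z_h:=\Theta_h\times\Xi_h$, $\Theta:=\times_h\Theta_h$, and $\Xi:=\times_h\Xi_h$. A *data process* is a sequence $\boldsymbol\alpha=(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_H)$ of random vectors $\boldsymbol\alpha_h=(\boldsymbol\eta^\alpha_h,\boldsymbol\xi^\alpha_h)\in Z_h$. A *policy* for $\boldsymbol\alpha$ is a random vector $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_H)$ with values in a given set $X\subset\times_h\mathbb R^{n_h}$, such that each $\boldsymbol x_h$ is a measurable function of $\boldsymbol\alpha^h$. Every data process defines a problem

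$$
\begin{aligned}
&\text{minimize } \ \mathrm E\,c(\boldsymbol x,\boldsymbol\eta^\alpha)\ \text{ over all policies } \boldsymbol x \text{ for } \boldsymbol\alpha\\
&\text{s.t. }\ \mathrm E\big(f_h(\boldsymbol x,\boldsymbol\xi^\alpha)\,\big|\,\boldsymbol\alpha^h\big)\le 0,\qquad h=1,\dots,H .
\end{aligned}
\tag{$\mathcal P(\boldsymbol\alpha)$}
$$

An infeasible problem has value $+\infty$. The true data process is $\boldsymbol\zeta=(\boldsymbol\eta,\boldsymbol\xi)$, and $\mathcal P:=\mathcal P(\boldsymbol\zeta)$. We work under the conditions of [6, § 4]:

**(C1)** The cost $c:X\times\Theta\to\mathbb R$ is a continuous saddle function, convex in $x$ and concave in $\eta$.

**(C2)** Each constraint function has the form $f_h=g_h\circ L$, where $g_h$ is continuous with convex components and
$$L(x,\xi):=\big(x,\ \xi,\ (x_i\otimes\xi_j)_{i<j}\big).$$

**(C3)** The decision set $X$ is compact and convex.

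**(C4)** The vectors $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_H$ are independent. We denote their distributions by $\mu_1,\dots,\mu_H$.

Here $\otimes$ is the dyadic product. In [6], condition (C2) is phrased with a convex function of $(1,x)\otimes(1,\xi)$ that ignores the blocks $x_i\otimes\xi_j$ with $j\le i$. The map $L$ lists the remaining nonconstant blocks, so the two formulations agree.

All random vectors below are bounded. Besides the tower property, we use the conditional Jensen inequality in the following form. Let $\psi(v,w)$ be continuous on a product of compact convex sets and convex in $v$, and let $\boldsymbol w$ be measurable with respect to a $\sigma$-field $\mathcal G$. Then
$$\psi\big(\mathrm E(\boldsymbol v\,|\,\mathcal G),\boldsymbol w\big)\le \mathrm E\big(\psi(\boldsymbol v,\boldsymbol w)\,\big|\,\mathcal G\big).$$
This is the ordinary Jensen inequality for the conditional distribution of $\boldsymbol v$.

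## 3 Space discretization

We first recall the upper tree of [6, § 5]. Its nodes are histories $z^h=(z_1,\dots,z_h)$, and we write $z_h=(\bar\eta_h,\bar\xi_h)$.

At each node $z^{h-1}$, choose a finite Borel partition of $Z_h$ into cells $W=U\times V$, where $U$ and $V$ are nondegenerate simplices that need not be closed. The partition may depend on the node. For a vertex $e$ of $\operatorname{cl}V$, let $P_V(e|\xi_h)$ be the corresponding barycentric coordinate of $\xi_h$. Assign to each pair $(W,e)$ the weight and the point

$$
\lambda_{W,e}(\zeta_h):=1_W(\zeta_h)\,P_V(e|\xi_h),\qquad
z_{W,e}:=\left(\frac{\int\eta_h\,\lambda_{W,e}\,\mathrm d\mu_h}{\int\lambda_{W,e}\,\mathrm d\mu_h},\ e\right)\in Z_h .
\tag{3.1}
$$

If the denominator vanishes, take any element of $\Theta_h$ as the first component. The successors of the node are the distinct points $z_h$ among the $z_{W,e}$. Different pairs may give the same point, so we let $k_h(z^h,\zeta_h)\ge0$ be the sum of the weights $\lambda_{W,e}(\zeta_h)$ with $z_{W,e}=z_h$. Then

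$$
\sum_{z_h}k_h(z^h,\zeta_h)=1,\qquad \sum_{z_h}\bar\xi_h\,k_h(z^h,\zeta_h)=\xi_h,
\tag{3.2}
$$

$$
\int(\eta_h-\bar\eta_h)\,k_h(z^h,\zeta_h)\,\mu_h(\mathrm d\zeta_h)=0 .
\tag{3.3}
$$

Indeed, (3.2) is the definition of barycentric coordinates in the cell containing $\zeta_h$. Identity (3.3) holds for each summand $\lambda_{W,e}$ of $k_h$ by (3.1).

The process $\boldsymbol\zeta^u=(\boldsymbol\eta^u,\boldsymbol\xi^u)$ is a random path through this tree. Given $\boldsymbol\zeta=\zeta$ and $\boldsymbol\zeta^{u,h-1}=z^{h-1}$, it moves to $z_h$ with probability $k_h(z^h,\zeta_h)$. The process $\boldsymbol\zeta^l$ is obtained by exchanging $\eta$ and $\xi$ in the construction, with partitions of its own. We set $\mathcal P^u:=\mathcal P(\boldsymbol\zeta^u)$ and $\mathcal P^l:=\mathcal P(\boldsymbol\zeta^l)$.

The following notion is a dynamic version of a mean-preserving spread [12]. Its first condition is causality in the sense of [1].

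**Definition 3.1.** *Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be data processes on one probability space. We call $\boldsymbol\alpha$ a $\xi$-spread of $\boldsymbol\beta$ if, for every $h$,*

**(S1)** *the conditional distribution of $\boldsymbol\alpha^h$ given $\boldsymbol\beta$ depends only on $\boldsymbol\beta^h$;*

**(S2)** $\mathrm E(\boldsymbol\xi^\alpha_h\,|\,\boldsymbol\beta,\boldsymbol\alpha^{h-1})=\boldsymbol\xi^\beta_h$.

*An $\eta$-spread is defined in the same way, with $\eta$ in place of $\xi$. We say that $\boldsymbol\alpha$ dominates $\boldsymbol\beta$ if $\boldsymbol\alpha$ is a $\xi$-spread of $\boldsymbol\beta$ and $\boldsymbol\beta$ is an $\eta$-spread of $\boldsymbol\alpha$.*

**Lemma 3.2.** *Under (C4), $\boldsymbol\zeta^u$ dominates $\boldsymbol\zeta$, and $\boldsymbol\zeta$ dominates $\boldsymbol\zeta^l$.*

*Proof.* Given $\boldsymbol\zeta=\zeta$, the upper process reaches the node $z^h$ with probability $\prod_{i\le h}k_i(z^i,\zeta_i)$, which involves only $\zeta^h$. Together with (3.2), this shows that $\boldsymbol\zeta^u$ is a $\xi$-spread of $\boldsymbol\zeta$.

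By (C4), the joint distribution of the two processes is

$$
P(\boldsymbol\zeta^u=z,\ \boldsymbol\zeta\in\mathrm d\zeta)=\prod_{h=1}^H k_h(z^h,\zeta_h)\,\mu_h(\mathrm d\zeta_h).
\tag{3.4}
$$

For a fixed path $z$ of positive probability, the right-hand side is a product measure in $\zeta$. Hence, given $\boldsymbol\zeta^u=z$, the $\boldsymbol\zeta_h$ are independent, with distributions proportional to $k_h(z^h,\cdot)\,\mu_h$. The first $h$ of these distributions involve only $z^h$, which gives (S1). By (3.3), the conditional mean of $\boldsymbol\eta_h$ is $\bar\eta_h$. By the conditional independence, further conditioning on $\boldsymbol\zeta^{h-1}$ does not change this mean, which gives (S2). Thus $\boldsymbol\zeta$ is an $\eta$-spread of $\boldsymbol\zeta^u$, and the first claim follows.

With $\eta$ and $\xi$ exchanged, we have shown that $\boldsymbol\zeta^l$ is an $\eta$-spread of $\boldsymbol\zeta$ and that $\boldsymbol\zeta$ is a $\xi$-spread of $\boldsymbol\zeta^l$. This is the second claim. □

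**Lemma 3.3.** *Assume (C1)–(C3), and let $\boldsymbol\alpha$ dominate $\boldsymbol\beta$. If $\boldsymbol x$ is feasible in $\mathcal P(\boldsymbol\alpha)$, then $\hat{\boldsymbol x}:=\mathrm E(\boldsymbol x\,|\,\boldsymbol\beta)$ is feasible in $\mathcal P(\boldsymbol\beta)$ and*
$$\mathrm E\,c(\hat{\boldsymbol x},\boldsymbol\eta^\beta)\le \mathrm E\,c(\boldsymbol x,\boldsymbol\eta^\alpha).$$
*In particular, $\inf\mathcal P(\boldsymbol\beta)\le\inf\mathcal P(\boldsymbol\alpha)$.*

*Proof.* By (C3), $\hat{\boldsymbol x}$ takes values in $X$. By (S1) for the $\xi$-spread, $\hat{\boldsymbol x}_h$ is a function of $\boldsymbol\beta^h$. So $\hat{\boldsymbol x}$ is a policy for $\boldsymbol\beta$.

*Cost.* Condition (S2) for the $\eta$-spread implies $\mathrm E(\boldsymbol\eta^\beta|\boldsymbol\alpha)=\boldsymbol\eta^\alpha$. We apply Jensen's inequality first in the convex argument given $\boldsymbol\beta$, and then in the concave argument given $\boldsymbol\alpha$:

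$$
\mathrm E\,c(\hat{\boldsymbol x},\boldsymbol\eta^\beta)\le \mathrm E\,c(\boldsymbol x,\boldsymbol\eta^\beta)\le \mathrm E\,c(\boldsymbol x,\boldsymbol\eta^\alpha).
\tag{3.5}
$$

*Constraints.* For $i<j$, the decision $\boldsymbol x_i$ is a function of $\boldsymbol\alpha^{j-1}$. Conditioning first on $(\boldsymbol\beta,\boldsymbol\alpha^{j-1})$ and using (S2) for the $\xi$-spread, we get

$$
\mathrm E(\boldsymbol\xi^\alpha_j\,|\,\boldsymbol\beta)=\boldsymbol\xi^\beta_j,\qquad
\mathrm E(\boldsymbol x_i\otimes\boldsymbol\xi^\alpha_j\,|\,\boldsymbol\beta)=\mathrm E(\boldsymbol x_i\otimes\boldsymbol\xi^\beta_j\,|\,\boldsymbol\beta)=\hat{\boldsymbol x}_i\otimes\boldsymbol\xi^\beta_j .
\tag{3.6}
$$

Thus $\mathrm E(L(\boldsymbol x,\boldsymbol\xi^\alpha)|\boldsymbol\beta)=L(\hat{\boldsymbol x},\boldsymbol\xi^\beta)$. Fix $h$ and put $\boldsymbol\varphi:=f_h(\boldsymbol x,\boldsymbol\xi^\alpha)$, which is a function of $\boldsymbol\alpha$. Jensen's inequality for $g_h$ yields $f_h(\hat{\boldsymbol x},\boldsymbol\xi^\beta)\le\mathrm E(\boldsymbol\varphi|\boldsymbol\beta)$.

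Now let $B\in\sigma(\boldsymbol\beta^h)$. By (S1) for the $\eta$-spread, $\boldsymbol p:=P(B\,|\,\boldsymbol\alpha)\ge0$ is a function of $\boldsymbol\alpha^h$. Therefore

$$
\mathrm E\big(1_B\,f_h(\hat{\boldsymbol x},\boldsymbol\xi^\beta)\big)\le \mathrm E(1_B\,\boldsymbol\varphi)=\mathrm E(\boldsymbol p\,\boldsymbol\varphi)=\mathrm E\big(\boldsymbol p\,\mathrm E(\boldsymbol\varphi\,|\,\boldsymbol\alpha^h)\big)\le0,
\tag{3.7}
$$

where the last step uses the feasibility of $\boldsymbol x$. Since $B$ is arbitrary, $\mathrm E(f_h(\hat{\boldsymbol x},\boldsymbol\xi^\beta)\,|\,\boldsymbol\beta^h)\le0$. □

The main theorem is now immediate.

**Theorem 3.4** (Kuhn, Parpas, and Rustem [6, Theorem 5.5])**.** *Assume (C1)–(C4), and let $\boldsymbol\zeta^l$ and $\boldsymbol\zeta^u$ be the barycentric processes constructed above. Then $\inf\mathcal P^l\le\inf\mathcal P\le\inf\mathcal P^u$. For every solution $\boldsymbol x^u$ of $\mathcal P^u$, the policy $\hat{\boldsymbol x}:=\mathrm E(\boldsymbol x^u\,|\,\boldsymbol\zeta)$ is feasible in $\mathcal P$ and satisfies*

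$$
\inf\mathcal P^l\ \le\ \inf\mathcal P\ \le\ \mathrm E\,c(\hat{\boldsymbol x},\boldsymbol\eta)\ \le\ \inf\mathcal P^u .
$$

*Proof.* By Lemma 3.2, we may apply Lemma 3.3 to $(\boldsymbol\alpha,\boldsymbol\beta)=(\boldsymbol\zeta,\boldsymbol\zeta^l)$ and to $(\boldsymbol\alpha,\boldsymbol\beta)=(\boldsymbol\zeta^u,\boldsymbol\zeta)$. The first pair gives $\inf\mathcal P^l\le\inf\mathcal P$. The second gives all the other assertions. □

## 4 Discussion

The table shows what becomes of each ingredient of the proof in [6].

| Ingredient of [6] | Counterpart here |
|---|---|
| Min-max reformulation over spaces of integrable multipliers (Lemma 4.2, quoted from [13]) | Not needed |
| Four conditional expectation relations and their mirror images (Lemma 5.1 and Corollary 5.2, with the full proof deferred to [4]) | Lemma 3.2, proved in full from (3.4) |
| Upper and lower cases of Lemmas 5.3 and 5.4 | The single computation (3.6) and one use of Jensen's inequality |
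| A separate chain of min-max inequalities for each bound | Lemma 3.3, used twice |
| Feasibility inferred from the finiteness of a supremum over multipliers | The direct check (3.7) |

Several steps have direct ancestors in [6]. The Jensen estimates occur there inside the Lagrangian, and (3.6) is the computation of Lemma 5.3(i). The passage from $1_B$ to $\boldsymbol p$ corresponds to the conditioning of multipliers in (5.2b), and Bayes' rule appears in the sketch of (5.2d).

The main saving comes from reading the whole conditional distribution off (3.4). This shows that (3.6) also applies to the lower tree. For that case, [6, Lemma 5.3(ii)] appeals to the independence of $\boldsymbol x_i$ and $\boldsymbol\xi_j$. That argument needs their independence *conditional on the tree*, which (3.4) supplies. We know of no simpler proof of the full theorem. Our step-by-step comparison is with [6]; for [4, 5, 7] we rely on their abstracts and on the account of [4, 5] given in [6].

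No generality is lost. The partitions may depend on the path, tree points may coincide, $\boldsymbol\eta_h$ and $\boldsymbol\xi_h$ may be dependent, and $f_h$ may involve decisions and data of later stages. The hypothesis in [6] that both tree problems are solvable is not needed for the bounds on the optimal value.

Finally, we explain the misprint. In the version of [6] cited here, the denominator in (3.1) is printed as $\mu_h(W)$, without the barycentric coordinate. This cannot be intended. Let $H=1$, let $\boldsymbol\zeta$ be uniform on $[0,1]^2$, and take one cell, $c(x,\eta)=\eta$, and $f_1=0$. The printed formula gives $\boldsymbol\eta^u\equiv 1/4$, so that $\inf\mathcal P^u=1/4<1/2=\inf\mathcal P$. It also contradicts the relation $\mathrm E(\boldsymbol\eta|\boldsymbol\zeta^u)=\boldsymbol\eta^u$ stated in [6, (5.2d)]. Formula (3.1) is the properly normalized barycenter, for which that relation holds.
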